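\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\deff}{\mathrm{deff}}
\newcommand{\neff}{n^{\mathrm{eff}}}
\newcommand{\He}{\mathrm{He}}

\title{The design effect of calibrating on interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survey weights become more variable as they are asked to balance deeper interactions. We determine how quickly this happens on the way from raking to post-stratification. The setting has $d$ categorical covariates, independent in the population, each of which may shift the response rate by a constant factor. For non-negative weights that match all $k$-way tables, we give a variational formula for the logarithm of the smallest design effect, valid uniformly over $2\le k\le d$. Under log-linear response its error is $O(\sqrt d)$, and it shows that the design effect attains the exponential rate of post-stratification at an explicit critical order, which can be a small fraction of $d$. For fixed $k$ we find the $\sqrt d$ term exactly. It is given by the largest zero of the Hermite polynomial of degree $\lceil k/2\rceil$, and the minimum variance weights turn the distribution of the non-response score into a Gauss--Hermite quadrature rule. Their bias for functions of the score is therefore a quadrature error, and each even order behaves like the odd order before it. We also derive the limiting trade-off between balance and variance for multilevel calibration with standardized interactions, and the number of respondents at which calibration of any order $k=o(d)$ becomes feasible.
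\end{abstract}

\section{Introduction}

An analyst who weights a non-representative survey must decide how much of the population's joint distribution to reproduce. Raking matches the one-way tables and post-stratification matches the full table. The multilevel calibration weights of \citet{BFH} connect the two: they are non-negative, have small variance, and balance the interactions of each order to a chosen tolerance. Balance is paid for in precision. In those authors' analysis of a 2016 election poll, the effective sample size falls from 1,431 under raking to 1,099 once interactions are included, and they recommend plotting this loss against the gain in balance.

What determines the loss? Specifically, \emph{how does the design effect of non-negative calibration weights grow with the order of the interactions that they match?} The question is most pressing when many covariates predict response, since that is when deep interactions are tempting and when overlap deteriorates \citep{DAmour}. We answer it for populations with independent covariates.

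Our first result covers every order from $2$ to $d$. We assign an explicit cost to tilting the distribution of one covariate. The log design effect at order $k$ is then the value of an entropy maximization over tilts with total cost at most $k$. The response model may contain interactions of all orders, and the covariates may have different distributions and any numbers of levels.

We then study low orders in finer detail, under log-linear response. Let $K$ and $V$ be the population mean and variance of the log post-stratification weight. For fixed $k$ the smallest design effect is
\[
\exp\{K+h_k\sqrt V+o(\sqrt d)\},\qquad h_1=h_2=0,\quad h_3=h_4=1,\quad h_5=h_6=\sqrt3,\ \ldots,
\]
where $h_k$ is the largest zero of the Hermite polynomial of degree $\lceil k/2\rceil$. The same expression gives the number of respondents needed for the weights to exist. We identify the limiting bias of the optimal weights, and we show that approximate balance on all interactions has a much smaller worst-case bias at the same asymptotic cost.

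Section \ref{sec:setup} defines the design effect and reviews earlier work. Section \ref{sec:all} gives the formula for all orders, and Section \ref{sec:low} treats low orders, approximate balance and finite samples. Section \ref{sec:signed} compares with weights that may be negative. All proofs are in the appendix.

\subsection{A survey with many binary covariates}
\label{sec:example}

Suppose that each of $d$ independent traits divides the population in half, and that having a trait doubles the chance of responding. Post-stratification has design effect $(9/8)^d$. Our results show that raking has design effect $(9/8)^{d/2}e^{o(\sqrt d)}$, and that matching all two-way tables leaves this expression unchanged. Matching the three-way tables multiplies it by $2^{\sqrt d/2}$. By order
\[
k^\ast=(1-\sqrt8/3)\,d\approx0.057\,d
\]
the design effect is already $(9/8)^de^{-O(\sqrt d)}$. At that order the number of constraints is an exponentially small fraction of the number of cells.

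\section{Background and setup}
\label{sec:setup}

\subsection{Notation and design effects}

A cell is a vector $x\in[J_1]\times\cdots\times[J_d]$. It has population share $P(x)>0$ and response probability $\pi(x)>0$. For functions of the cell, $\E$, $\Var$ and $\|\cdot\|_2$ refer to $P$. Respondents have distribution $Q=P\pi/\E\pi$, and we call $L=\log(P/Q)$ the \emph{non-response score}. The post-stratification weight is $e^L$.

Let $\calF_k$ be the span of the real functions that depend on at most $k$ covariates. Weights $\gamma(x)\ge0$ are \emph{calibrated to order $k$} if $\E_Q[\gamma f]=\E f$ for every $f\in\calF_k$. Such weights have mean one, so their design effect is $\E_Q\gamma^2$. It is convenient to work with $\phi=\gamma e^{-L}$, the density of the weighted respondents relative to the population. The smallest design effect at order $k$ is then
\begin{equation}
\label{eq:deff}
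\deff_k=\min_{\phi\in\calC_k}\E[\phi^2e^L],\qquad
\calC_k=\{\phi\ge0:\ \E[\phi f]=\E f\text{ for all }f\in\calF_k\}.
\end{equation}
This is the large-sample form of multilevel calibration with non-negative weights, when the hyper-parameters are zero through order $k$ and infinite above it. It does not depend on how the interactions are coded. Following \citet{BFH}, we call the case $k=1$ raking. The case $k=d$ is post-stratification, with $\deff_d=\E e^L$. If an outcome is missing at random within cells and has cell means $\mu(x)$, the weighted estimator has bias $\E[(\phi-1)\mu]$.

We let $d$ grow. The integer $q$ and the constant $B\ge1$ below are fixed, and all other objects may change with $d$.

\begin{assumption}[Independent covariates]
\label{a:ind}
$P=P_1\otimes\cdots\otimes P_d$.
\end{assumption}

\begin{assumption}[Index model for response]
\label{a:index}
$L=\ell(S)$, where $S=\sum_jS_j(x_j)\in\R^q$, $\|S_j\|\le B$, and $\ell$ is $1$-Lipschitz in the Euclidean norm.
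\end{assumption}

\noindent Assumption \ref{a:index} includes logistic response. A nonlinear $\ell$ can give $L$ interactions of every order. We say that response is \emph{log-linear} if $Q=Q_1\otimes\cdots\otimes Q_d$ and $L_j=\log(P_j/Q_j)$ satisfies $|L_j|\le B$. In that case we take $q=1$, $S_j=L_j$ and $\ell(z)=z$.

\subsection{Review: Calibration, importance sampling and limited independence}

Minimum dispersion weights are developed by \citet{DS} and \citet{Zub}, and their duality theory by \citet{WZ} and \citet{BSF}, among others. Duality shows that the solution of \eqref{eq:deff} has the form $\gamma=f_+$ with $f\in\calF_k$, but it does not evaluate the minimum. \citet{CDi} prove that importance sampling with the true weights needs about $e^{\E L}$ observations when $L$ is concentrated. We find the same leading term for calibration of order $o(d)$, followed by a term that depends on the order.

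Calibration is feasible when the population moments lie in the convex hull of the respondents' features. Exponential thresholds for first moments go back to \citet{DFM}. For fixed $k$ and $Q=P$, \citet{AH} and \citet{HOL} show that about $d^k$ observations suffice. For general $Q$, \citet{HLO} bound the sample size in terms of a Tukey depth, which is itself an optimization over $\calF_k$. Theorem \ref{thm:sample} gives the threshold explicitly under log-linear response.

The measures $\phi P$ with $\phi\in\calC_k$ are the $k$-wise independent distributions with marginals $P_j$, and the closest mathematical work is on their support. For fair bits, \citet{Tie} bounds how far that support must extend from the mean. \citet{Bazzi} matches the bound within a factor of two for $k\le d^{1/3}/\log^2d$, and \citet{BHLV} match its order of magnitude. \citet{BGP} apply the classical moment problem, and the quadrature arguments behind our Theorem \ref{thm:fixed} come from the same classical source. These works reduce to one dimension by symmetry, which is unavailable when the covariates differ. We know of no earlier evaluation of \eqref{eq:deff} at intermediate orders in this regime.

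\section{All orders: a variational formula}
\label{sec:all}

To lower their variance, the weights should avoid cells where $L$ is large. Calibration limits how far they can do so. If a non-negative $f\in\calF_k$ is concentrated on a region, the equation $\E[\phi f]=\E f$ forces the weights to represent that region. We first measure the order needed to reach a region in this way.

\subsection{The cost of a tilt}

A \emph{tilt} of covariate $j$ is a function $v_j(x_j)\ge0$ with $\E v_j=1$. We define its \emph{cost} by
\begin{equation}
\label{eq:cost}
c_j(v_j)=\min_{0\le g\le\sqrt{v_j}}\big\{\E(v_j-g^2)+2\Var g\big\}
=\min_{0\le g\le\sqrt{v_j}}\big\{1+\E g^2-2(\E g)^2\big\},
\end{equation}
where $g$ is a function of $x_j$. The two terms in the first expression correspond to two ways of building a non-negative function. A covariate can enter through a non-negative factor, which uses one order, or through a polynomial that is then squared, which uses two.

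For $v=(v_1,\ldots,v_d)$, write $\E_v$ for expectation under $\bigotimes_jv_jP_j$, and let $H(v)=\sum_j\E[v_j\log v_j]$ be the relative entropy of that distribution with respect to $P$. Put
\begin{equation}
\label{eq:psi}
\calN_k=\Big\{v:\sum_jc_j(v_j)\le k\Big\},\qquad
\Psi(k)=\max_{v\in\calN_k}\big\{\ell(\E_vS)-H(v)\big\}.
\end{equation}
Problem \eqref{eq:deff} has $\prod_jJ_j$ unknowns, while \eqref{eq:psi} has $\sum_jJ_j$. Under log-linear response, \eqref{eq:psi} is a concave maximization over a convex set.

\subsection{Design effect and critical order}

\begin{theorem}
\label{thm:all}
Under Assumptions \ref{a:ind} and \ref{a:index},
\[
\max_{2\le k\le d}\big|\log\deff_k-\Psi(k)\big|=o(d).
\]
If response is log-linear, the left side is at most $C\sqrt d$ for every $d\ge2$, where $C$ depends only on $B$.
\end{theorem}

At $k=d$ the constraint in \eqref{eq:psi} is vacuous, and the theorem reduces to the familiar mean-field approximation of $\log\E e^L$ \citep[see][]{CDe}. The restriction $k\ge2$ cannot be dropped in general. With fair $\pm1$ covariates and $\pi\propto\exp|\sum_jx_j|$, the respondents already have the right margins. Then $\deff_1=1$, although $\Psi(1)$ is of order $d$.

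The lower bound on $\deff_k$ comes from a test function built according to \eqref{eq:cost}. The upper bound must show that no other function in $\calF_k$ is an obstacle. For this we use the Schwarz lemma in a norm defined by product test functions. The result, Lemma \ref{lem:trunc}, provides exactly calibrated weights that discard the cells where an additive score is too large and never exceed twice the post-stratification weights.

Under log-linear response, the unconstrained maximizer in \eqref{eq:psi} is $v_j^\ast=e^{L_j}/\E e^{L_j}$. We call $k^\ast=\sum_jc_j(v_j^\ast)$ the \emph{critical order}.

\begin{corollary}
\label{cor:critical}
Under Assumption \ref{a:ind} and log-linear response, for $2\le k\le d$,
\[
\log\frac{\deff_d}{\deff_k}\le C\sqrt d\quad\text{if }k\ge k^\ast,\qquad
\log\frac{\deff_d}{\deff_k}\ge\frac{(k^\ast-k)^2}{16d}-C\sqrt d\quad\text{if }k<k^\ast.
\]
\end{corollary}

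For fair $\pm1$ covariates the objective in \eqref{eq:cost} is $1-g(1)g(-1)$, so the tilt $1-tx_j$ costs $1-\sqrt{1-t^2}$. If $Q_j(x_j)=(1+tx_j)/2$, this tilt is $v_j^\ast$, and $k^\ast=d(1-\sqrt{1-t^2})$. Section \ref{sec:example} is the case $t=1/3$.

\section{Low orders: quadrature in the non-response score}
\label{sec:low}

The error in Theorem \ref{thm:all} is too large to distinguish one fixed order from another. We can do so under a further condition.

\begin{assumption}
\label{a:low}
Response is log-linear, every level of every covariate has population share at least $1/B$, and $V=\Var L\ge d/B$.
\end{assumption}

Let $K=\E L$ and $Z=(L-K)/\sqrt V$. In the population, $Z$ converges in law to a standard normal variable $G$. Let $m=\lceil k/2\rceil$, and let $\He_m$ be the monic polynomial of degree $m$ orthogonal to lower degrees under the law of $G$. Denote its zeros by $z_1<\cdots<z_m$ and put $h_k=z_m$. The Gauss--Hermite weights $\omega_i>0$ satisfy $\E p(G)=\sum_i\omega_ip(z_i)$ for all polynomials $p$ of degree at most $2m-1$, and $h_k\sim\sqrt{2k}$ as $k\to\infty$ \citep[Sections 3.4 and 6.32]{Szego}.

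\subsection{Variance and bias of exact calibration}

\begin{theorem}
\label{thm:fixed}
Fix $k\ge1$ and let $\phi$ solve \eqref{eq:deff}. Under Assumptions \ref{a:ind} and \ref{a:low},
\[
\log\deff_k=K+h_k\sqrt V+o(\sqrt d),
\]
and the law of $Z$ under $\phi P$ converges weakly to $\sum_{i=1}^m\omega_i\delta_{z_i}$.
\end{theorem}

Thus an outcome with cell means $F(Z)$, where $F$ is bounded and continuous at the nodes and almost everywhere, has limiting bias
\[
\sum_{i=1}^m\omega_iF(z_i)-\E F(G).
\]
Table \ref{tab:gh} gives an example. Orders $2m-1$ and $2m$ have the same limit because the weights can match the top even moment with a vanishing mass at very negative scores, where respondents are plentiful. Since the limit is discrete, the worst-case bias over outcomes in $[0,1]$ tends to one at every fixed order.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Order $k$ & $h_k$ & Weighted law of $Z$ & Estimate of $P(Z>1/2)$\\
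\midrule
1, 2 & $0$ & $\delta_0$ & $0$\\
3, 4 & $1$ & $\frac12\delta_{-1}+\frac12\delta_1$ & $1/2$\\
5, 6 & $\sqrt3$ & $\frac16\delta_{-\sqrt3}+\frac23\delta_0+\frac16\delta_{\sqrt3}$ & $1/6$\\
\midrule
Population & & $N(0,1)$ & $0.309$\\
\bottomrule
\end{tabular}
\caption{Limits for the minimum variance non-negative weights as $d\to\infty$.}
\label{tab:gh}
\end{table}

\subsection{The trade-off under approximate balance}

Multilevel calibration penalizes the interactions that it does not match exactly. If these are coded by a product basis that is orthonormal in the population, Parseval's identity shows that the total squared imbalance is $\E(\phi-1)^2$. Varying a common hyper-parameter then traces the curve
\[
I_{k,d}(s)=\min\big\{\E(\phi-1)^2:\ \phi\in\calC_k,\ \E[\phi^2e^L]\le e^{K+s\sqrt V}\big\}.
\]
Exact margins with a penalty on every interaction correspond to $k=1$. By Theorem \ref{thm:fixed}, the feasible set is eventually empty if $s<h_k$.

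\begin{theorem}
\label{thm:frontier}
Fix $k\ge1$ and $s>h_k$. Under Assumptions \ref{a:ind} and \ref{a:low}, $I_{k,d}(s)$ converges to
\[
\Gamma_k(s)=\max_{\deg p\le k}\big\{2\E p(G)-\E[p(G)_+^2\one\{G\le s\}]\big\}-1.
\]
The function $\Gamma_k$ is finite and continuous on $(h_k,\infty)$, and it tends to zero as $s\to\infty$.
\end{theorem}

The limiting curve does not depend on the individual covariates. For $k=1$ it is a maximization over two numbers, and it gives $\Gamma_1(1)\approx0.35$ and $\Gamma_1(\sqrt3)\approx0.054$. The bias for any outcome in $[0,1]$ is at most $\frac12\|\phi-1\|_2$. So at the design effects of exact third-order and fifth-order calibration, up to factors $e^{o(\sqrt d)}$, approximate balance has limiting worst-case bias below $0.30$ and $0.12$. For the minimum variance exact weights that bias is one. This supports the proposal of \citet{BFH} to spread the variance budget over all orders.

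\subsection{How many respondents are needed}

Now let $X_1,\ldots,X_n$ be independent draws from $Q$. Sample weights $\gamma_i\ge0$ are calibrated to order $k$ if $n^{-1}\sum_i\gamma_if(X_i)=\E f$ for all $f\in\calF_k$. Let $\neff_k$ be the largest value of $(\sum_i\gamma_i)^2/\sum_i\gamma_i^2$ among such weights, and set $\neff_k=0$ if there are none.

\begin{theorem}
\label{thm:sample}
Suppose Assumptions \ref{a:ind} and \ref{a:low} hold and $1\le k=o(d)$. Put $\tau_k=K+h_k\sqrt V$. Then $\log\deff_k=\tau_k+o(\sqrt{kd})$, and for every fixed $\delta>0$:
\begin{itemize}
\item[(a)] If $\log n\le\tau_k-\delta\sqrt{kd}$, the probability that calibrated weights exist tends to zero.
\item[(b)] If $\log n\ge\tau_k+\delta\sqrt{kd}$, this probability tends to one, and $\log(n/\neff_k)=\tau_k+o_p(\sqrt{kd})$.
\item[(c)] In case (b) with $k$ fixed, the minimum variance weights satisfy
\[
\frac1n\sum_{i=1}^n\gamma_iF(Z(X_i))\longrightarrow\sum_{i=1}^m\omega_iF(z_i)
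\]
in probability, for every bounded continuous $F$.
\end{itemize}
\end{theorem}

The population calculation therefore describes the sample as soon as $n$ passes the feasibility threshold. Nearly all cells may still be empty at that point. In Section \ref{sec:example} the threshold is about $1.06^d$ respondents for $2^d$ cells.

\section{Comparison to weights that extrapolate}
\label{sec:signed}

Without the sign constraint, the optimal weight is the projection of $P/Q$ onto $\calF_k$ in $L^2(Q)$. This is the low-degree likelihood ratio, whose norm has a standard expression \citep{KWB}. Under log-linear response, put $\chi_j^2=\E e^{L_j}-1$. Expanding $\prod_j\{1+(e^{L_j}-1)\}$ into orthogonal terms gives the design effect
\[
\sum_{|A|\le k}\prod_{j\in A}\chi_j^2=\deff_d\cdot\Pr\Big(\sum_j\xi_j\le k\Big),
\]
where the $\xi_j$ are independent Bernoulli variables with means $\chi_j^2/(1+\chi_j^2)$.

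At fixed order this is $O(d^k)$. Under Assumption \ref{a:low}, non-negativity therefore accounts for the whole exponential cost in Theorem \ref{thm:fixed}. It also brings the critical order forward. In the binary example, signed weights reach the rate of post-stratification at order $dt^2$, while non-negative weights reach it at order $d(1-\sqrt{1-t^2})$. The second is about half the first when $t$ is small.

\section{Discussion}

When many covariates affect response, the variance of non-negative calibration weights is governed by the least responsive region that the constraints force them to represent. We have located that region at every order and, at low orders, described what the weights do with their remaining freedom.

The results have several limits. First, independence of the covariates in the population is used throughout, and we do not have a formula for dependent populations. Second, Theorem \ref{thm:sample} stops at $k=o(d)$. When $k$ is proportional to $d$, the bound $\E\neff_k\le n/\deff_k$ in its proof still holds, but the number of constraints is also exponential and we have not determined the feasibility threshold.

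Third, Theorem \ref{thm:frontier} concerns orthonormal coding, whereas \citet{BFH} penalize indicator-coded interactions. The other theorems do not depend on the coding. Fourth, the quadrature limit is a consequence of minimizing variance. Under log-linear response, entropy raking recovers $e^L$ in the population, so it has no bias and pays $\deff_d$. Our lower bounds on variance and on sample size apply to every choice of dispersion measure.

Finally, the analysis is asymptotic in the number of covariates. We have not assessed its numerical accuracy for surveys that weight on only a handful.

\clearpage
\appendix
\section{Proofs and derivations}

Assumption \ref{a:ind} is in force throughout, and $1\le k\le d$. The letter $C$ denotes constants that do not depend on $d$. In Lemma \ref{lem:test} and the proof of Theorem \ref{thm:all}, they depend only on $B$ and $q$ unless indicated. We call $U=\sum_jU_j(x_j)$ \emph{$b$-additive} if each $U_j$ is real and $\max U_j-\min U_j\le b$. For such $U$ the map $v\mapsto\E_vU$ is affine, and we write
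\[
\langle U\rangle_k=\max_{v\in\calN_k}\E_vU.
\]
Given a minimizer $g$ in \eqref{eq:cost}, set $\alpha_j=\E g\in[0,1]$, $y_j=g-\alpha_j$ and $r_j=v_j-g^2\ge0$. Then
\begin{equation}
\label{eq:split}
v_j=r_j+(\alpha_j+y_j)^2,\qquad \alpha_j^2+\E r_j+\E y_j^2=1,\qquad c_j(v_j)=\E r_j+2\E y_j^2.
\end{equation}

\begin{lemma}
\label{lem:cost}
\begin{itemize}
\item[(a)] The cost $c_j$ is convex, takes values in $[0,1]$, vanishes at $v_j\equiv1$, and satisfies $|c_j(v_j)-c_j(v_j')|\le4\|\sqrt{v_j}-\sqrt{v_j'}\|_2$. In particular $\calN_k$ is compact and convex.
\item[(b)] If $U$ is $b$-additive, then $\langle U\rangle_k\le\E U+\sqrt{2k\Var U}+bk$.
\item[(c)] For $S$ as in Assumption \ref{a:index} and any $1$-Lipschitz $\ell$, every maximizer in \eqref{eq:psi} satisfies $\max v_j\le e^{2B}\min v_j$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
(a) The first form of \eqref{eq:cost} is non-negative. The choice $g=0$ gives $c_j\le1$, and $g=1$ gives $c_j(1)=0$. In the variable $u=g^2$, the constraint $0\le u\le v_j$ is linear in $(u,v_j)$, and the objective is convex because $u\mapsto(\E\sqrt u)^2$ is concave. Hence $c_j$ is convex. If $g$ is optimal for $v_j$, then $g'=\min(g,\sqrt{v_j'})$ is feasible for $v_j'$. It has $\E g'^2\le\E g^2$ and $0\le\E g-\E g'\le\|\sqrt{v_j}-\sqrt{v_j'}\|_2$. Since $\E g\le1$, the Lipschitz bound follows.

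(b) Center $U_j$, so that $|U_j|\le b$. By \eqref{eq:split},
\[
\E[v_jU_j]=\E[(r_j+y_j^2)U_j]+2\alpha_j\E[y_jU_j]\le b\,c_j(v_j)+\sqrt{2c_j(v_j)\Var U_j}.
\]
Sum over $j$ and apply Cauchy--Schwarz.

(c) Suppose $v_j(a)>v_j(a')$. Replace $v_j$ on $\{a,a'\}$ by its $P_j$-average there, and do the same to $g$. By Jensen's inequality the new $g$ is feasible, has the same mean, and has no larger second moment. So the cost does not increase. By convexity, moving a small probability $t$ from level $a$ to level $a'$ keeps $v$ in $\calN_k$. This changes $\ell(\E_vS)$ by at most $2Bt$, and it lowers $H$ at the initial rate $\log(v_j(a)/v_j(a'))\in(0,\infty]$. At a maximizer this rate is at most $2B$.
\end{proof}

For a complex function $f$ of the cell, define
\[
\|f\|_\ast=\sup\Big\{\Big|\E\Big[f\prod_ju_j(x_j)\Big]\Big|:\ u_j\text{ complex},\ |u_j|\le1\Big\}.
\]
Then $|\E f|\le\|f\|_\ast\le\E|f|$. Multiplying $f$ by such a product does not increase the norm. This applies in particular to multiplication by $e^{iU}$ with $U$ additive. The modulus above is convex in each $u_j$, so the supremum may be restricted to $|u_j|\equiv1$. The next lemma is the main step. Complex analysis is used for related extremal problems by \citet{BEK} and \citet{EI}.

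\begin{lemma}
\label{lem:schwarz}
If $U$ is $b$-additive, $0<\epsilon\le1/(4b)$ and $f\in\calF_k$, then
\[
\|fe^{\epsilon U}\|_\ast\le\exp\big(\epsilon\langle U\rangle_k+2\epsilon^2b^2d\big)\,\|f\|_\ast.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:schwarz}]
The point $v\equiv1$ has cost $0<k$, so Lagrangian duality gives
\begin{equation}
\label{eq:lagrange}
\langle U\rangle_k=\inf_{\beta>0}\Big\{\beta k+\sum_j\lambda_j\Big\},\qquad
\lambda_j=\max_{v_j}\big\{\E[v_jU_j]-\beta c_j(v_j)\big\}.
\end{equation}
The value $\beta=0$ can be omitted by continuity. Fix $\beta>0$ and put $t_j=U_j-\lambda_j$. Since $\E U_j\le\lambda_j\le\max U_j$, we have $|t_j|\le b$. Every tilt satisfies $\E[v_jt_j]\le\beta c_j(v_j)$, and tilts concentrated on one level give $t_j\le\beta$. Taking $v_j=g^2/\E g^2$ with $g>0$, which costs at most $2\Var g/\E g^2$, gives $2\beta(\E g)^2\le\E[(2\beta-t_j)g^2]$. With $g=1/(2\beta-t_j)$ this becomes
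\begin{equation}
\label{eq:resolvent}
\E\frac{2\beta}{2\beta-t_j}\le1.
\end{equation}

Set $\rho=(1+2\beta\epsilon)^{-1/2}$ and $w_j=\rho\sqrt{1+2\epsilon t_j}\in(0,1]$. Then $1-\rho^2=2\beta\epsilon\rho^2$, and
\[
1-\rho w_j\ge1-\rho^2(1+\epsilon t_j)=\epsilon\rho^2(2\beta-t_j).
\]
Together with \eqref{eq:resolvent}, this yields
\begin{equation}
\label{eq:pick}
\rho\,\E\frac{w_j-\rho}{1-\rho w_j}=\E\frac{1-\rho^2}{1-\rho w_j}-1\le0.
\end{equation}

Fix functions $u_j$ of modulus one. For complex functions $a_j(x_j)$ with $|a_j|\le1$, define on $|\zeta|<1$
\[
F_j(\zeta,x_j)=u_j\,\frac{w_j+a_jb_\rho(\zeta)}{1+w_ja_jb_\rho(\zeta)},\qquad b_\rho(\zeta)=\frac{\rho-\zeta}{1-\rho\zeta}.
\]
This is holomorphic in $\zeta$, has modulus at most one, and equals $u_jw_j$ at $\zeta=\rho$. As $a_j(x_j)$ ranges over the closed unit disc, $F_j(0,x_j)$ ranges over the closed disc with center $u_j\kappa_j$ and radius $R_j$, where
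\[
\kappa_j=\frac{(1-\rho^2)w_j}{1-\rho^2w_j^2},\qquad R_j=\frac{\rho(1-w_j^2)}{1-\rho^2w_j^2},\qquad
\kappa_j-R_j=\frac{w_j-\rho}{1-\rho w_j}.
\]
Hence $\E F_j(0,\cdot)$ ranges over the disc with center $\E[u_j\kappa_j]$ and radius $\E R_j$. By \eqref{eq:pick}, $|\E[u_j\kappa_j]|\le\E\kappa_j\le\E R_j$. We can therefore choose $a_j$ so that $\E F_j(0,\cdot)=0$.

The function $\Phi(\zeta)=\E[f\prod_jF_j(\zeta,x_j)]$ is holomorphic and bounded by $\|f\|_\ast$. Write $f$ as a sum of functions of at most $k$ covariates. By independence, each resulting term of $\Phi$ contains at least $d-k$ factors $\E F_j(\zeta,\cdot)$. So $\Phi$ vanishes to order at least $d-k$ at zero, and the Schwarz lemma gives $|\Phi(\rho)|\le\rho^{d-k}\|f\|_\ast$. Taking the supremum over the $u_j$ and dividing by $\rho^d$,
\[
\Big\|f\prod_j\sqrt{1+2\epsilon t_j}\Big\|_\ast\le\rho^{-k}\|f\|_\ast\le e^{\epsilon\beta k}\|f\|_\ast.
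\]
Finally, $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, so $e^{\epsilon t_j-2\epsilon^2b^2}\le\sqrt{1+2\epsilon t_j}$ for each $j$. Thus
\[
\|fe^{\epsilon U}\|_\ast\le\exp\Big\{\epsilon\Big(\beta k+\sum_j\lambda_j\Big)+2\epsilon^2b^2d\Big\}\|f\|_\ast,
\]
and \eqref{eq:lagrange} gives the claim.
\end{proof}

\begin{lemma}
\label{lem:trunc}
Let $U^{(1)},\ldots,U^{(M)}$ be $b$-additive, with $b>0$. There is $\phi\in\calC_k$ with $\phi\le2$ such that, wherever $\phi>0$,
\[
U^{(a)}\le\langle U^{(a)}\rangle_k+4Mb\,(1+\log(3M))\sqrt d\qquad\text{for }a=1,\ldots,M.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Let $\eta(z)=\min(1,z_+)$. Fourier inversion for $e^{-z}\eta(z)$ gives
\[
\eta(z)=\frac1{2\pi}\int_\R e^{(1+it)z}\,\frac{1-e^{-1-it}}{(1+it)^2}\,dt.
\]
This is a mixture of the functions $e^{(1+it)z}$ with total variation at most $(1+e^{-1})/2<1$. Put
\[
\epsilon=\frac1{4Mb\sqrt d},\qquad
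\eta_a=\eta\Big(\epsilon\big(U^{(a)}-\langle U^{(a)}\rangle_k\big)-\log(3M)\Big),\qquad
\psi=\prod_{a=1}^M(1-\eta_a).
\]
For a non-empty $A\subseteq[M]$, the sum $\sum_{a\in A}U^{(a)}$ is $Mb$-additive, and $\langle\cdot\rangle_k$ is subadditive. The mixture representation and Lemma \ref{lem:schwarz} give, for $f\in\calF_k$,
\[
\Big\|f\prod_{a\in A}\eta_a\Big\|_\ast
\le(3M)^{-|A|}\Big\|f\exp\Big\{\epsilon\sum_{a\in A}\big(U^{(a)}-\langle U^{(a)}\rangle_k\big)\Big\}\Big\|_\ast
\le(3M)^{-|A|}e^{1/8}\|f\|_\ast.
\]
Summing over $A$, we get $\|f(1-\psi)\|_\ast\le e^{1/8}(e^{1/3}-1)\|f\|_\ast\le\frac12\|f\|_\ast$. By the triangle inequality $\frac12\|f\|_\ast\le\|f\psi\|_\ast$, and so
\[
|\E[f(1-\psi)]|\le\E[|f|\psi]\qquad\text{for all }f\in\calF_k.
\]
By the Hahn--Banach theorem in $L^1(\psi P)$, there is a real function $u$ with $|u|\le1$ and $\E[f(1-\psi)]=\E[f\psi u]$ for all $f\in\calF_k$. Then $\phi=\psi(1+u)$ lies in $\calC_k$ and is at most $2$. It vanishes when some $\eta_a=1$, which gives the stated support.
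\end{proof}

The test function in the next lemma combines squared polynomials, as in \citet{Tie}, with non-negative factors in single covariates. The latter play a role similar to shortening in bounds for non-binary codes \citep{LL}.

\begin{lemma}
\label{lem:test}
Under Assumption \ref{a:index}, for $2\le k\le d$ there is $f\in\calF_k$ with $\E f\ge1/2$ and $\E[f_+^2e^{-L}]\le e^{-\Psi(k)+C\sqrt d}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $v^\circ$ be a maximizer in \eqref{eq:psi}, and put $v_j=(1-t)v_j^\circ+t$ with $t=\min(1,8/\sqrt k)$. By Lemma \ref{lem:cost}, we have $e^{-2B}\le v_j\le e^{2B}$, and the total cost $c$ of $v$ is at most $(1-t)k$. Part (b) of that lemma, applied in each direction of $\R^q$, gives $\|\E_{v^\circ}S-\E S\|\le C\sqrt{kd}$. Also $H(v)\le H(v^\circ)$ by convexity. Hence
\begin{equation}
\label{eq:shrink}
\ell(\E_vS)-H(v)\ge\Psi(k)-C\sqrt d.
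\end{equation}

Decompose $v$ as in \eqref{eq:split}. Let $W=\sum_j4\alpha_jy_j/v_j$ and $T=(S,\sum_j\log v_j,W)$. The vector $T$ is a sum of $d$ functions of single covariates, each of norm at most $C$, and $\E_vT=(\E_vS,H(v),0)$. We claim that there is a non-negative $f_0\in\calF_{k-2}$ with
\begin{equation}
\label{eq:f0}
\tfrac79\le\E f_0\le1,\qquad \E\big[f_0\|T-\E_vT\|^2\big]\le C_1d,\qquad f_0\le Ce^{|W|}\prod_jv_j.
\end{equation}
If $k\le64$, then $v\equiv1$ and $f_0=1$ works.

Otherwise $c\le k-8\sqrt k$. Fix a smooth $\chi_0:\R\to[0,1]$ that equals one on $[-3,3]$ and zero outside $[-6,6]$. Let $\chi(z)=\chi_0((z-c)/\sqrt k)$, which vanishes for $z>k-2$. Define
\[
f_0=\sum_{A\subseteq[d]}g_A^2\prod_{j\in A}r_j,\qquad
g_A=\sum_{A'\subseteq A^c}\chi(|A|+2|A'|)\prod_{j\in A'}y_j\prod_{j\notin A\cup A'}\alpha_j.
\]
After the square is expanded, a non-zero term indexed by $A,A',A''$ involves at most $|A|+|A'|+|A''|\le k-2$ covariates. So $f_0\in\calF_{k-2}$.

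By orthogonality, $\E f_0$ is the mean of $\chi(\sum_jN_j)^2$, where the $N_j$ are independent and equal $0,1,2$ with probabilities $\alpha_j^2,\E r_j,\E y_j^2$. Their sum has mean $c$ and variance at most $2c\le2k$. Chebyshev's inequality gives the first part of \eqref{eq:f0}.

Write $\chi(z)=\int\hat\chi(\tau)e^{i\tau z}d\tau$. By scaling, $\int|\hat\chi(\tau)|(1+k^2\tau^4)\,d\tau\le C$. We have
\[
g_A=\int\hat\chi(\tau)\,e^{i\tau|A|}\prod_{j\notin A}(\alpha_j+e^{2i\tau}y_j)\,d\tau.
\]
Applying Cauchy--Schwarz and summing over $A$,
\begin{equation}
\label{eq:mixture}
f_0\le C\int|\hat\chi(\tau)|\prod_jv_j^\tau\,d\tau,\qquad
v_j^\tau=r_j+|\alpha_j+e^{2i\tau}y_j|^2=v_j-4\alpha_jy_j\sin^2\tau.
\end{equation}
Each $v_j^\tau$ is a tilt, and $\|\E_{v^\tau}T-\E_vT\|\le C\tau^2\sum_j\E|y_j|\le C\tau^2\sqrt{kd}$. By independence, $\E_{v^\tau}\|T-\E_vT\|^2\le Cd(1+k\tau^4)$, and \eqref{eq:mixture} gives the second part of \eqref{eq:f0}. The third part follows from \eqref{eq:mixture} and $\prod_jv_j^\tau\le e^{-W\sin^2\tau}\prod_jv_j$.

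Now let
\[
f=f_0\Big(1-\frac{\|T-\E_vT\|^2}{4C_1d}\Big)\in\calF_k.
\]
Then $\E f\ge\frac79-\frac14>\frac12$. Where $f>0$, we have $\|T-\E_vT\|\le C\sqrt d$, so $f_0\le e^{H(v)+C\sqrt d}$ and $L\ge\ell(\E_vS)-C\sqrt d$. Since $f_+\le f_0$ and $\E f_0\le1$, it follows that $\E[f_+^2e^{-L}]\le e^{H(v)-\ell(\E_vS)+C\sqrt d}$. Now apply \eqref{eq:shrink}.
\end{proof}

\begin{lemma}
\label{lem:limit}
Fix $k\ge1$ and $s>h_k$, and suppose Assumption \ref{a:low} holds.
\begin{itemize}
\item[(a)] If $f_d\in\calF_k$ is bounded in $L^2$, every subsequence has a further subsequence along which $(f_d,Z)$ converges in law, with all moments, to a pair $(Y,G)$. Here $G$ is standard normal, and $\E[Y\mid G]$ and $\E[Y^2\mid G]$ are polynomials in $G$ of degrees at most $k$ and $2k$.
\item[(b)] For large $d$, every $f\in\calF_k$ with $\E f\ge0$ satisfies $\E f^2\le C\,\E[f_+^2\one\{Z\le s\}]$. The same holds for polynomials in $G$ of degree at most $k$, with $G$ in place of $Z$.
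\item[(c)] For large $d$, the functional $D(f)=2\E f-\E[f_+^2\one\{Z\le s\}]$ has a maximizer $f_d\in\calF_k$ with $\|f_d\|_2\le C$. The function $\phi_d=(f_d)_+\one\{Z\le s\}$ lies in $\calC_k$, and $\E\phi_d^2=D(f_d)\le C$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
(a) Write $Z=\sum_j\zeta_j$, where the $\zeta_j$ are independent and centered and $|\zeta_j|\le C/\sqrt d$. Then $Z$ converges to $G$ with all moments. On a product space whose factors have atoms of mass at least $1/B$, hypercontractivity gives $\|f\|_r\le C(r,B)^k\|f\|_2$ for $f\in\calF_k$ and $2<r<\infty$ \citep[Theorem 10.21]{OD}. This yields the convergent subsequence.

Let $e_i$ be the $i$th elementary symmetric polynomial in the $\zeta_j$. It is orthogonal to $\calF_{i-1}$. With $\sigma_r=\sum_j\zeta_j^r$, we have the formal identity
\[
\sum_ie_it^i=\exp\big(tZ-t^2\sigma_2/2+t^3\sigma_3/3-\cdots\big).
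\]
Here $\sigma_2\to1$ and $\sigma_r\to0$ for $r\ge3$, in every moment. Comparison with $\sum_i\He_i(Z)t^i/i!=e^{tZ-t^2/2}$ gives $\|i!\,e_i-\He_i(Z)\|_2\to0$. Both $f_d\in\calF_k$ and $f_d^2\in\calF_{2k}$ are bounded in $L^2$. Therefore $\E[Y\He_i(G)]=0$ for $i>k$, and $\E[Y^2\He_i(G)]=0$ for $i>2k$. Completeness of the Hermite polynomials proves (a).

(b) If the claim fails, there are $f_d$ along a subsequence with $\|f_d\|_2=1$, $\E f_d\ge0$ and $\E[(f_d)_+^2\one\{Z\le s\}]\to0$. A limit from (a) has $\E Y^2=1$, $\E Y\ge0$, and $Y\le0$ almost surely on $\{G\le s\}$. The polynomial $p(G)=\E[Y\mid G]$ is then non-positive on $(-\infty,s]$ and has degree at most $2m$. Its coefficient $a$ of $z^{2m}$ is thus non-positive. Quadrature applied to $p-a\He_m^2$ gives
\[
0\le\E p(G)=\sum_i\omega_ip(z_i)+a\,m!.
\]
So $a=0$ and every $p(z_i)=0$. Each $z_i<s$ is a local maximum of $p$, and hence a double zero. As $\deg p<2m$, we get $p\equiv0$. It follows that $Y=0$ on $\{G\le s\}$. The polynomial $\E[Y^2\mid G]$ then vanishes on a half-line, hence everywhere, contradicting $\E Y^2=1$. For polynomials in $G$ the same argument applies, with the limit supplied by compactness in finite dimension.

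(c) If $D(f)\ge0=D(0)$, then $\E f\ge0$, and (b) gives $\|f\|_2^2\le2C\E f\le2C\|f\|_2$. So a bounded maximizer exists. Its first-order condition is $\E[\phi_df]=\E f$ for all $f\in\calF_k$. Taking $f=f_d$ gives $\E\phi_d^2=\E f_d=D(f_d)$.
\end{proof}

\begin{lemma}
\label{lem:gauss}
Fix $m\ge1$. Let $\nu_d$ be probability measures on $\R$ whose moments of order at most $2m-1$ converge to those of $G$. Suppose that $\int_{z>s}(1+z^{2m})\,d\nu_d\to0$ for every $s>z_m$. Then $\nu_d$ converges weakly to $\sum_i\omega_i\delta_{z_i}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
The tail condition makes $z_+^{2m-1}$ uniformly integrable. Since the moment of order $2m-1$ converges, $\int|z|^{2m-1}d\nu_d$ is bounded. So the sequence is tight. Any limit $\nu$ is supported on $(-\infty,z_m]$ and has the moments of $G$ through order $2m-2$. Fatou's lemma for the negative part gives $\int z^{2m-1}d\nu\ge\E G^{2m-1}$.

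The polynomial $p(z)=\He_m(z)^2/(z-z_m)$ is monic of degree $2m-1$, and $\E p(G)=0$ by orthogonality. Hence $\int p\,d\nu\ge0$. On $(-\infty,z_m]$ we have $p\le0$, with equality only at the nodes, so $\nu$ is supported on the nodes. Its moments of orders $0,\ldots,m-1$ then force the masses to be $\omega_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
For $\phi\in\calC_k$ and $f$ from Lemma \ref{lem:test},
\[
\tfrac14\le(\E f)^2\le(\E[\phi f_+])^2\le\E[\phi^2e^L]\,\E[f_+^2e^{-L}].
\]
Hence $\log\deff_k\ge\Psi(k)-C\sqrt d$.

For the upper bound, let $\theta\in\R^q$ with $\|\theta\|\le1$, and let $v^\theta$ attain
\[
\Lambda(\theta)=\max_{v\in\calN_k}\{\theta\cdot\E_vS-H(v)\}.
\]
By Lemma \ref{lem:cost}(c), the function $U^\theta=\theta\cdot S-\sum_j\log v_j^\theta$ is $4B$-additive. The first-order condition on the convex set $\calN_k$ reads $\E_vU^\theta\le\E_{v^\theta}U^\theta=\Lambda(\theta)$. Thus $\langle U^\theta\rangle_k=\Lambda(\theta)$. For any set $\Theta$ of $M$ such vectors, Lemma \ref{lem:trunc} gives $\phi\in\calC_k$ with
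\[
\phi^2e^{\theta\cdot S-\Lambda(\theta)}\le4e^{C_M\sqrt d}\prod_jv_j^\theta\qquad\text{for all }\theta\in\Theta,
\]
where $C_M$ depends only on $B$ and $M$. Taking expectations,
\begin{equation}
\label{eq:upper}
\E\big[\phi^2e^{\theta\cdot S-\Lambda(\theta)}\big]\le4e^{C_M\sqrt d}.
\end{equation}
Under log-linear response, $\Theta=\{1\}$ gives $\log\deff_k\le\Psi(k)+C\sqrt d$.

In general, the Lipschitz property of $\ell$ and the minimax theorem give, for every $z\in\R^q$,
\[
\ell(z)-\Psi(k)\le\min_{v\in\calN_k}\{\|z-\E_vS\|+H(v)\}=\max_{\|\theta\|\le1}\{\theta\cdot z-\Lambda(\theta)\}.
\]
The map $\theta\mapsto\theta\cdot S-\Lambda(\theta)$ is $2Bd$-Lipschitz. If $\Theta$ is a $\delta$-net of the unit ball, it follows that
\[
e^L\le e^{\Psi(k)+2B\delta d}\sum_{\theta\in\Theta}e^{\theta\cdot S-\Lambda(\theta)}.
\]
By \eqref{eq:upper}, $\log\deff_k\le\Psi(k)+2B\delta d+C_M\sqrt d+\log(4M)$, where $M$ depends only on $q$ and $\delta$. Let $d\to\infty$ and then $\delta\to0$.
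\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:critical}]
We have $\E_vL-H(v)=\log\deff_d-\Delta(v)$, where $\Delta(v)=\sum_j\E[v_j\log(v_j/v_j^\ast)]\ge0$. If $k\ge k^\ast$, then $v^\ast\in\calN_k$ and $\Psi(k)=\log\deff_d$. Relative entropy dominates squared Hellinger distance, so Lemma \ref{lem:cost}(a) gives, for every $v\in\calN_k$,
\[
k^\ast-k\le4\sum_j\Big\|\sqrt{v_j}-\sqrt{v_j^\ast}\Big\|_2\le4\sqrt{d\,\Delta(v)}.
\]
Both claims now follow from Theorem \ref{thm:all}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For every $s>h_k$, Lemma \ref{lem:limit}(c) gives $\deff_k\le Ce^{K+s\sqrt V}$ for large $d$. Since $V\asymp d$, this proves the upper bound. For any $\phi\ge0$, real $s$ and fixed polynomial $p$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:tail}
\big(\E[\phi\,|p(Z)|\one\{Z>s\}]\big)^2\le C\,\E[\phi^2e^L]\,e^{-K-s\sqrt V}.
\end{equation}
For the optimal $\phi$, the right side tends to zero whenever $s>h_k$. Also $\E[\phi Z^i]=\E Z^i\to\E G^i$ for $i\le2m-1\le k$. Lemma \ref{lem:gauss} now gives the limit law.

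If $(\log\deff_k-K)/\sqrt V$ had lower limit below $h_k$, then \eqref{eq:tail} would give $\E[\phi\one\{Z>s\}]\to0$ along a subsequence, for some $s<h_k$. This contradicts the atom of the limit law at $h_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
Fix $s_0>h_k$. Lemma \ref{lem:limit}(b), used as in the proof of part (c), confines the maximization defining $\Gamma_k(s)$ to one compact set of polynomials for all $s\in[s_0,\infty]$. The objective is jointly continuous there, so $\Gamma_k$ is finite and continuous on $[s_0,\infty]$. Since $2z-z_+^2\le1$, with equality at $z=1$, we have $\Gamma_k(\infty)=0$.

For $h_k<s'<s$, take $f_d$ and $\phi_d$ from Lemma \ref{lem:limit}(c) with cutoff $s'$. Then $\E[\phi_d^2e^L]\le Ce^{K+s'\sqrt V}$, so $\phi_d$ is eventually feasible for $I_{k,d}(s)$. Along a convergent subsequence, Lemma \ref{lem:limit}(a) and the conditional Jensen inequality give
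\[
\E\phi_d^2\longrightarrow2\E Y-\E[Y_+^2\one\{G\le s'\}]\le\Gamma_k(s')+1.
\]
As $\E(\phi_d-1)^2=\E\phi_d^2-1$, letting $s'\uparrow s$ shows that $\limsup I_{k,d}(s)\le\Gamma_k(s)$.

Conversely, let $\phi$ be feasible, $s''>s$ and $\deg p\le k$. From $\phi^2\ge2\phi p-p_+^2$, calibration and \eqref{eq:tail},
\[
\E\phi^2\ge\E\big[\big(2\phi\,p(Z)-p(Z)_+^2\big)\one\{Z\le s''\}\big]
=2\E p(G)-\E[p(G)_+^2\one\{G\le s''\}]+o(1),
\]
uniformly in $\phi$. Let $d\to\infty$, then $s''\downarrow s$, and maximize over $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
\emph{Population bounds.} We first show that $\log\deff_k\ge\tau_k-o(\sqrt{kd})$, and that for each $\delta'>0$ and all large $d$ there is
\begin{equation}
\label{eq:goodphi}
\phi\in\calC_k\quad\text{with}\quad\E\phi^2\le C\quad\text{and}\quad L\le\tau_k+\delta'\sqrt{kd}\ \text{ wherever }\phi>0.
\end{equation}
Together these give $\log\deff_k=\tau_k+o(\sqrt{kd})$. By passing to subsequences, we may assume that $k$ is fixed or tends to infinity. For fixed $k$, use Theorem \ref{thm:fixed} and Lemma \ref{lem:limit}(c).

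If $k\to\infty$, then $\tau_k=K+\sqrt{2kV}+o(\sqrt{kd})$, and \eqref{eq:goodphi} follows from Lemmas \ref{lem:trunc} and \ref{lem:cost}(b) applied to $L$. For the lower bound, let $t=\sqrt{k/(2V)}\to0$, $g_j=1+t(L_j-\E L_j)$ and $v_j=g_j^2/\E g_j^2$. Then $c_j(v_j)\le2t^2\Var L_j$, so $v\in\calN_k$. Since $v_j=1+2t(L_j-\E L_j)+O(t^2)$, we have $\E_vL=K+\sqrt{2kV}+O(k)$ and $H(v)\le\sum_j\E(v_j-1)^2=O(k)$. Theorem \ref{thm:all} gives the bound.

\emph{Necessity.} By the Karush--Kuhn--Tucker conditions, the optimal population weight is $f_+$ for some $f\in\calF_k$. Calibration gives $\E f=\E_Qf_+^2=\deff_k$. Any calibrated sample weights therefore satisfy
\[
\deff_k^2\le\Big(\frac1n\sum_i\gamma_if_+(X_i)\Big)^2\le\Big(\frac1n\sum_i\gamma_i^2\Big)\Big(\frac1n\sum_if_+(X_i)^2\Big).
\]
Since $\sum_i\gamma_i=n$, this gives $\neff_k\le\sum_if_+(X_i)^2/\deff_k^2$. Averaging over the sample, $\E\neff_k\le n/\deff_k$. Also $\neff_k\ge1$ whenever weights exist. Markov's inequality now proves (a), and the lower bound on $n/\neff_k$ in (b).

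\emph{Sufficiency.} Take $\phi$ from \eqref{eq:goodphi} with $\delta'<\delta$. Let $1,e_1,\ldots,e_M$ be an orthonormal basis of $\calF_k$ in which each $e_a$ is a product of centered, unit-variance functions of single covariates, indexed by a set $A_a$ of size at most $k$. Put $\kappa=B^{-k/2}$. Then $|e_a|\le1/\kappa$ and $M\le(eBd/k)^k$, so $\log(M/\kappa)=o(\sqrt{kd})$.

Let $\Pi_a$ average a function over the covariates in $A_a$, and define
\[
\phi_{a,\pm}=(1\pm\kappa e_a)\,\Pi_a\phi\ge0,\qquad\gamma_{a,\pm}=\phi_{a,\pm}e^L.
\]
For $f\in\calF_k$, the function $\Pi_a((1\pm\kappa e_a)f)$ also lies in $\calF_k$. As $\Pi_a$ is self-adjoint and $\phi\in\calC_k$,
\begin{equation}
\label{eq:vertices}
\E_Q[\gamma_{a,\pm}f]=\E[\phi_{a,\pm}f]=\E f\pm\kappa\,\E[e_af].
\end{equation}
Changing $k$ covariates changes $L$ by at most $2Bk$. Hence
\[
\E_Q\gamma_{a,\pm}^2\le R:=4C\exp\big(\tau_k+\delta'\sqrt{kd}+2Bk\big).
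\]

Let $b_{a,\pm}\in\R^M$ be the sample mean of $\gamma_{a,\pm}\cdot(e_1,\ldots,e_M)$. By \eqref{eq:vertices}, its expectation is $\pm\kappa$ times the $a$th coordinate vector, and its mean squared error is at most $MR/(\kappa^2n)$. By the inequalities of Chebyshev and Markov, outside an event of probability at most
\[
\frac{2M^3R}{\kappa^4n}+\frac{8MR}{n}+\frac2d\longrightarrow0,
\]
the following hold for all $2M$ pairs $(a,\pm)$. The vector $b_{a,\pm}$ is at distance less than $\kappa/\sqrt M$ from its expectation, the sample mean of $\gamma_{a,\pm}$ is at least $1/2$, and the sample mean of $\gamma_{a,\pm}^2$ is at most $dMR$.

Every unit vector has a coordinate of size at least $1/\sqrt M$, so it has positive inner product with some $b_{a,\pm}$. Zero therefore lies in the convex hull of the $b_{a,\pm}$. The corresponding convex combination of the $\gamma_{a,\pm}$, rescaled to have sample mean one, is calibrated to order $k$ and has mean square at most $4dMR$. So weights exist and $\log(n/\neff_k)\le\tau_k+(\delta'+o(1))\sqrt{kd}$. Since $\delta'$ is arbitrary, (b) follows.

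\emph{The weighted sample.} Fix $k$ and let $\nu_d=n^{-1}\sum_i\gamma_i\delta_{Z(X_i)}$ for the optimal sample weights. Its first $k$ moments are those of $Z$. For $s>h_k$,
\[
\Big(\int_{z>s}(1+z^{2m})\,d\nu_d\Big)^2\le\frac n{\neff_k}\cdot\frac1n\sum_i\big(1+Z(X_i)^{2m}\big)^2\one\{Z(X_i)>s\}.
\]
The last average has expectation at most $Ce^{-K-s\sqrt V}$, so by (b) the left side tends to zero in probability. Every subsequence has a further subsequence along which, almost surely, the weights eventually exist and this convergence holds for all rational $s>h_k$. Lemma \ref{lem:gauss} applies along it, which proves (c).
\end{proof}

\end{document}
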